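\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bx}{\bar{x}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\sign}{\operatorname{sign}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a Short Convergence Proof for the\\ Abs-smooth Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\cO(1/\sqrt{t})$ rate that
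Kreimeier, Pokutta, Walther, and Woodstock obtained for their Frank-Wolfe
algorithm on nonconvex abs-smooth functions. It rests on two identities. The
first says that an abs-smooth function and its piecewise linear model solve the
same triangular system, with constant terms that differ by one Taylor remainder.
The second bounds each Frank-Wolfe gap by the increment of a potential. The
result covers the average gap at every iteration, with no loss in the constant.
Like the original argument, ours needs the smooth parts of the objective to have
locally Lipschitz derivatives. We show that the rate is false without this
assumption, and that the same proof then gives the appropriate weaker rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Objectives built from smooth maps and absolute values occur in sparse
regression, phase retrieval, and the training of ReLU networks. Such functions
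$f\colon\R^n\to\R$ are called \emph{abs-smooth}. For the problem
\begin{equation}
\label{e:p}
\min_{x\in C}\; f(x)
\end{equation}
with $C\subset\R^n$ compact and convex, Kreimeier, Pokutta, Walther, and
Woodstock \cite{KPWW} extended the Frank-Wolfe algorithm \cite{FW56} by putting
Griewank's piecewise linear model \cite{Gr13} in the place of the tangent plane.
Their main theorem \cite[Theorem~2.5]{KPWW} states that, with step sizes
$1/\sqrt{1+k}$, the average of the first $t$ generalized Frank-Wolfe gaps is
$\cO(1/\sqrt t)$.

The known proof has two parts. The first is a uniform quadratic bound on the
model error, which is quoted from \cite[Proposition~1]{Gr13}. Its derivation, as
written out in \cite[Proposition~3.2(i),(ii)]{GSLRH}, reduces products to
squares and then propagates two families of constants through the computational
graph. One family controls the Lipschitz behavior of the intermediate values and
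their models, the other controls the errors, and each has separate rules for
sums, absolute values, and smooth univariate functions. The second part sums a
descent inequality with increasing weights, rearranges the result by summation
by parts, and estimates the remaining sums of primal gaps and of step sizes.

Related analyses treat other statements. For smooth nonconvex objectives, the
rate goes back to Lacoste-Julien \cite{LJ16}, who uses adaptive steps; see
\cite[Section~4.3]{Po23} for prescribed steps. Malitsky and Ochs \cite{MO19}
combine general model functions with a line search. Vladarean et al.\
\cite[Theorem~3.2]{VDJF} use the steps $1/\sqrt{1+k}$ on fully composite
problems and bound the smallest gap, with an additional logarithmic factor. The
recent abs-smooth analysis of Tadinada, Pokutta, and Walther \cite{TPW26}
assumes convexity of the objective or of its models, and it also quotes the
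error bound from \cite{Gr13}.

In this article, we simplify both parts of the proof. For the first, we insert
the \emph{exact} intermediate values into the equations of the model. They
satisfy these equations up to one classical Taylor remainder, so no error has to
be tracked through the graph and no operations have to be distinguished. For the
second, we measure the objective from above its \emph{maximum} instead of from
its minimum. The growth of the weights then cancels the model error within each
iteration, and no sum is left to estimate. The first step borrows the viewpoint
of backward error analysis \cite{Wi63} and starts from the description of the
model as a linearized switching equation, see, e.g., \cite[Section~2.2]{RLSG}.
The second is a potential function argument of the kind surveyed in \cite{BG19}.

One point about the hypotheses needs care. The theorem in \cite{KPWW} is stated
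for smooth parts of class $\cc^d$ with any $d\geq1$. The error bound on which it
relies requires locally Lipschitz derivatives, an assumption that is made
explicit in \cite[Theorem~2.3]{TPW26}. We prove the theorem for all $d\geq2$,
and for $d=1$ under this assumption. If $d=1$ is read as mere continuity of the
derivatives, the statement is false (Example~\ref{ex:holder}).

The rest of this section fixes the notation and proves the error bound.
Section~\ref{sec:algo} recalls the algorithm and proves its optimality criterion
and its rate. The complete proof of the rate consists of the proofs of
Theorems~\ref{theo:approx} and~\ref{theo:main}. Section~\ref{sec:smooth} treats
merely continuous derivatives, and Section~\ref{sec:final} concludes.

\subsection{Abs-smooth functions}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and apply
$|\cdot|$ componentwise.

\begin{definition}[Abs-smooth functions, cf.\ {\cite[Definition~1.1]{KPWW}}]
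\label{def:abs}
Let $d\geq1$. A function $f\colon\R^n\to\R$ belongs to $\cc^d_{\abs}(\R^n)$ if
it is evaluated by
\begin{equation}
\label{e:form}
z=F(x,z,|z|)\;,\qquad f(x)=\varphi(x,z)\;,
\end{equation}
where $F\in\cc^d(\R^{n+2s},\R^s)$, $\varphi\in\cc^d(\R^{n+s},\R)$, and
$F_i(x,z,w)$ depends only on $x$ and on the $z_j,w_j$ with $j<i$.
\end{definition}

The representation \eqref{e:form} is fixed throughout. The assumption discussed
above, which is automatic for $d\geq2$, reads
\begin{equation}
\label{e:A}
\text{$F'$ and $\varphi'$ are locally Lipschitz.}\tag{A}
\end{equation}
After appending $\varphi$ to $F$ as a last component and renaming $s$, we may
assume that $f(x)=z_s$.

Forward substitution gives the unique solution $z(x)$ of \eqref{e:form}. It
exhibits
\[
p(x)=\bigl(x,\,z(x),\,|z(x)|\bigr)
\]
as a finite composition of $\cc^1$ maps and absolute values. Hence $p$ is
locally Lipschitz, and therefore Lipschitz on every compact set.

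\subsection{The abs-linearization}

For $c\in\R^s$ and strictly lower triangular $M,L\in\R^{s\times s}$, let
$U(c,M,L)$ be the last component of the unique solution $u$ of
\begin{equation}
\label{e:tri}
u=c+Mu+L|u|\;.
\end{equation}
Forward substitution computes $U$ by finitely many sums, products, and absolute
values. Thus $U$, too, is Lipschitz on every compact set, jointly in $(c,M,L)$.

The piecewise linear model of $f$ at $\bx$ is obtained by replacing $F$ in
\eqref{e:form} with its tangent map at $p(\bx)$ and keeping the absolute values.
At a point $x$, this gives the system \eqref{e:tri} with
\begin{equation}
\label{e:data}
[\,Z\;\;M\;\;L\,]=F'(p(\bx))\;,\qquad
c=z(\bx)+Z(x-\bx)-Mz(\bx)-L|z(\bx)|\;,
\end{equation}
and the \emph{abs-linearization} $\Delta f$ is defined by
\begin{equation}
\label{e:model}
f(\bx)+\Delta f(\bx;x-\bx)=U(c,M,L)\;.
\end{equation}
This is the abs-linear form of \cite[Section~3.1]{KPWW}, with its output
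equation as the last row. The function $\Delta f(\bx;\cdot)$ is continuous and
piecewise affine with finitely many pieces. For $x=\bx$, the solution of
\eqref{e:tri} is $z(\bx)$, so $\Delta f(\bx;0)=0$. We now prove Griewank's error
bound.

\begin{theorem}[Model error, cf.\ {\cite[Proposition~1]{Gr13}}]
\label{theo:approx}
Let $C\subset\R^n$ be compact and let $f\in\cc^d_{\abs}(\R^n)$ satisfy
\eqref{e:A}. Then there is a constant $\gamma$ such that
\begin{equation}
\label{e:approx}
|f(x)-f(\bx)-\Delta f(\bx;x-\bx)|\leq\gamma\|x-\bx\|^2
\qquad\text{for all } x,\bx\in C\;.
\end{equation}
\end{theorem}

\begin{proof}
Consider the Taylor remainder
\[
r=F(p(x))-F(p(\bx))-F'(p(\bx))\bigl(p(x)-p(\bx)\bigr)\;.
\]
Since $F\circ p=z$, this equation reads $z(x)=(c+r)+Mz(x)+L|z(x)|$ in the
notation \eqref{e:data}. In other words,
\begin{equation}
\label{e:id1}
f(x)=U(c+r,M,L)\;.
\end{equation}
The triples $(c,M,L)$ and $(c+r,M,L)$ depend continuously on
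$(x,\bx)\in C\times C$. They therefore stay in a compact set, on which $U$ has a
Lipschitz constant $\lambda$. Subtracting \eqref{e:model} from \eqref{e:id1}
gives
\begin{equation}
\label{e:res}
|f(x)-f(\bx)-\Delta f(\bx;x-\bx)|\leq\lambda\|r\|\;.
\end{equation}
Let $\ell$ be a Lipschitz constant of $p$ on $C$, and let $\kappa$ be one of
$F'$ on a closed ball $B\supset p(C)$. Taylor's formula yields
$\|r\|\leq\frac{\kappa}{2}\|p(x)-p(\bx)\|^2\leq\frac{\kappa}{2}\ell^2\|x-\bx\|^2$,
so $\gamma=\lambda\kappa\ell^2/2$ suffices.
\end{proof}

\begin{remark}
\label{rem:omega}
Only $\kappa$ depends on \eqref{e:A}. Without this assumption, set
\[
\omega(\delta)=\max\bigl\{\|F'(q)-F'(\bar q)\| : q,\bar q\in B,\
\|q-\bar q\|\leq\delta\bigr\}\;,
\]
which tends to zero with $\delta$ by uniform continuity. Then \eqref{e:res} and
the mean value inequality give, for all $x,\bx\in C$,
\begin{equation}
\label{e:omega}
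|f(x)-f(\bx)-\Delta f(\bx;x-\bx)|\leq
\lambda\ell\|x-\bx\|\,\omega\bigl(\ell\|x-\bx\|\bigr)\;.
\end{equation}
\end{remark}

\section{The Frank-Wolfe algorithm for abs-smooth functions}
\label{sec:algo}

Section~\ref{sec:motiv} recalls the method and explains our choice of potential.
Section~\ref{sec:opt} shows why the gap is of interest, and
Section~\ref{sec:conv}, which does not depend on it, proves the rate.

\subsection{Motivating the proof}
\label{sec:motiv}

\begin{algorithm}[ht]
\caption{Abs-Smooth Frank-Wolfe algorithm of \cite{KPWW} for problem \eqref{e:p}}
\label{alg:asfw}
\begin{algorithmic}[1]
\REQUIRE $x_0\in C$ and step sizes $\alpha_k\in(0,1]$
\FOR{$k=0,1,\dotsc$}
\STATE Find $v_k\in\argmin_{v\in C}\Delta f(x_k;\alpha_k(v-x_k))$
\STATE $x_{k+1}=x_k+\alpha_k(v_k-x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For compact convex $C$, the minimizers $v_k$ in Algorithm~\ref{alg:asfw} exist
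and all iterates lie in $C$. The \emph{generalized Frank-Wolfe gap} at iteration
$k$ is
\begin{equation}
\label{e:gap}
G_k=\max_{v\in C}\frac{-\Delta f(x_k;\alpha_k(v-x_k))}{\alpha_k}
=\frac{-\Delta f(x_k;x_{k+1}-x_k)}{\alpha_k}\;.
\end{equation}

For $\alpha_k=1/\sqrt{1+k}$, Theorem~\ref{theo:approx} shows that $G_k$ equals
$\sqrt{k+1}\,(f(x_k)-f(x_{k+1}))$ up to an error of order $\alpha_k$. This
suggests comparing $G_k$ with the increment of $\sqrt{k}\,(b-f(x_k))$ for some
level $b$. The change in the weight $\sqrt k$ contributes a further term of
order $\alpha_k$, which has the sign of $b-f(x_k)$. The customary level
$b=\min_C f$ makes this sign unfavorable. A level sufficiently far above
$\max_C f$ makes the term absorb the error.

\subsection{Optimality criterion: A vanishing gap}
\label{sec:opt}

The criterion of \cite{KPWW} follows directly from \eqref{e:omega}, without
assumption \eqref{e:A}.

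\begin{theorem}[First-order minimality, cf.\ {\cite[Theorem~2.1]{KPWW}}]
\label{theo:fom}
Let $C\subset\R^n$ be convex, let $\bx\in C$, let $\alpha\in(0,1]$, and let
$f\in\cc^d_{\abs}(\R^n)$. If $\min_{v\in C}\Delta f(\bx;\alpha(v-\bx))=0$, then
the directional derivative $f'(\bx;v-\bx)$ exists and is nonnegative for every
$v\in C$.
\end{theorem}

\begin{proof}
Fix $v\in C$ and put $\psi(\tau)=\Delta f(\bx;\tau(v-\bx))$. For
$0\leq\tau\leq\alpha$, the point $\bx+(\tau/\alpha)(v-\bx)$ lies in $C$, so
$\psi(\tau)\geq0=\psi(0)$. Being piecewise affine, $\psi$ has a right derivative
at $0$, which is therefore nonnegative. Applying \eqref{e:omega} on the segment
$[\bx,v]$ gives $f(\bx+\tau(v-\bx))-f(\bx)=\psi(\tau)+o(\tau)$ as
$\tau\downarrow0$. Hence this derivative equals $f'(\bx;v-\bx)$.
\end{proof}

\subsection{Convergence results}
\label{sec:conv}

\begin{theorem}[Open-loop convergence, cf.\ {\cite[Theorem~2.5]{KPWW}}]
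\label{theo:main}
Let $C\subset\R^n$ be nonempty, compact, and convex with diameter $D$, let
$f\in\cc^d_{\abs}(\R^n)$ satisfy \eqref{e:A}, and let $\gamma\geq0$ be any
constant for which \eqref{e:approx} holds. Then Algorithm~\ref{alg:asfw} with
$\alpha_k=1/\sqrt{1+k}$ satisfies, for every $t\geq1$,
\begin{equation}
\label{e:main}
0\leq\min_{0\leq k<t}G_k\leq\frac1t\sum_{k=0}^{t-1}G_k
\leq\frac{\max_C f-f(x_t)+2\gamma D^2}{\sqrt t}
=\cO\Bigl(\frac1{\sqrt t}\Bigr)\;.
\end{equation}
\end{theorem}

\begin{proof}
Taking $v=x_k$ in \eqref{e:gap} shows that $G_k\geq0$. Since
$\|x_{k+1}-x_k\|\leq\alpha_kD$, the bound \eqref{e:approx} gives
\begin{equation}
\label{e:descent}
f(x_k)-f(x_{k+1})\geq\alpha_kG_k-\gamma D^2\alpha_k^2\;.
\end{equation}
Set $b=\max_C f+2\gamma D^2$ and $\Phi_k=\sqrt k\,(b-f(x_k))$. As
$\sqrt{k+1}-\sqrt k\geq\alpha_k/2$, we obtain
\begin{equation}
\label{e:id2}
\Phi_{k+1}-\Phi_k=
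\underbrace{\sqrt{k+1}\,\bigl(f(x_k)-f(x_{k+1})\bigr)}_{\geq\;G_k-\gamma D^2\alpha_k}
+\underbrace{\bigl(\sqrt{k+1}-\sqrt k\,\bigr)\bigl(b-f(x_k)\bigr)}_{\geq\;\gamma D^2\alpha_k}
\geq G_k\;.
\end{equation}
Since $\Phi_0=0$, it follows that $G_0+\dots+G_{t-1}\leq\Phi_t$. Division by $t$
gives \eqref{e:main}.
\end{proof}

If $\beta$ is a Lipschitz constant of $f$ on $C$, then
$\max_C f-f(x_t)\leq\beta D$. Thus \eqref{e:main} implies the explicit bound
$(\beta D+2\gamma D^2)/\sqrt t$ obtained in the proof in \cite{KPWW}, for the
same $\gamma$.

\begin{remark}
The proof uses only $x_k\in C$ and \eqref{e:descent}. It therefore covers every
update with $x_{k+1}\in C$ and $f(x_{k+1})\leq f(x_k+\alpha_k(v_k-x_k))$, where
$G_k$ still denotes the maximum in \eqref{e:gap}. This includes the monotone
variant in \cite[Remark~2.6]{KPWW}.
\end{remark}

\section{The smoothness assumption}
\label{sec:smooth}

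This section concerns the functions in $\cc^1_{\abs}(\R^n)$ that need not
satisfy \eqref{e:A}. The preceding argument shows that their average gap still
tends to zero.

\begin{corollary}[Continuous derivatives]
\label{cor:c1}
Let $C\subset\R^n$ be nonempty, compact, and convex with diameter $D$, let
$f\in\cc^1_{\abs}(\R^n)$, and let $\lambda,\ell,\omega$ be as in
Remark~\ref{rem:omega}. Then Algorithm~\ref{alg:asfw} with
$\alpha_k=1/\sqrt{1+k}$ satisfies, for every $t\geq1$,
\[
\frac1t\sum_{k=0}^{t-1}G_k\leq\frac{\max_C f-f(x_t)}{\sqrt t}
+4\lambda\ell D\,\omega\Bigl(\frac{\ell D}{\sqrt t}\Bigr)\;.
\]
\end{corollary}

\begin{proof}
Subdividing segments in $B$ shows that
$\omega(m\delta)\leq\lceil m\rceil\omega(\delta)\leq2m\,\omega(\delta)$ for
$m\geq1$. Fix $t$ and, for $k<t$, take $m=\alpha_k\sqrt t$ and
$\delta=\ell D/\sqrt t$. By \eqref{e:omega}, the model error in step $k$ is at
most
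\[
\lambda\ell D\alpha_k\,\omega(\ell D\alpha_k)\leq K\alpha_k^2\;,
\qquad\text{where}\quad K=2\lambda\ell D\sqrt t\;\omega(\ell D/\sqrt t)\;.
\]
Hence \eqref{e:descent} holds for all $k<t$ with $K$ in place of $\gamma D^2$,
and the proof of Theorem~\ref{theo:main} applies with this replacement.
\end{proof}

The dependence on $\omega$ cannot be avoided, even for convex differentiable
functions of one variable.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $f\in\cc^1(\R)$ be even and convex with $f'(x)>0$ for $x>0$, and represent
it by the single equation $z_1=f(x)$. Then Algorithm~\ref{alg:asfw} with
$C=[-1,1]$, $x_0=1$, and $\alpha_k=1/\sqrt{1+k}$ satisfies, for every $t\geq1$,
\[
\min_{0\leq k<t}G_k\geq f'\Bigl(\frac1{2\sqrt t}\Bigr)\;.
\]
\end{proposition}

\begin{proof}
Here $\Delta f(\bx;h)=f'(\bx)h$. We show by induction that
\begin{equation}
\label{e:inv}
(1-\alpha_k)|x_k|\leq\frac{\alpha_k}{2}\leq|x_k|\;.
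\end{equation}
This holds for $k=0$. If it holds for $k$, then $x_k\neq0$, so $v_k=-\sign x_k$
and $|x_{k+1}|=\alpha_k-(1-\alpha_k)|x_k|$. The left inequality in \eqref{e:inv}
gives $|x_{k+1}|\geq\alpha_k/2\geq\alpha_{k+1}/2$. The right one gives
\[
|x_{k+1}|\leq\frac{\alpha_k+\alpha_k^2}{2}
=\frac{\sqrt{k+1}+1}{2(k+1)}
\leq\frac{\sqrt{k+2}+1}{2(k+1)}
=\frac{1}{2(\sqrt{k+2}-1)}
=\frac{\alpha_{k+1}}{2(1-\alpha_{k+1})}\;,
\]
which completes the induction. Since $f'$ is odd and nondecreasing, we conclude
that $G_k=(1+|x_k|)f'(|x_k|)\geq f'(\alpha_k/2)\geq f'(1/(2\sqrt t))$ for all
$k<t$.
\end{proof}

\begin{example}[Power functions]
\label{ex:holder}
For $\nu\in(0,1]$, the function $f(x)=|x|^{1+\nu}/(1+\nu)$ is continuously
differentiable, and Proposition~\ref{prop:lower} gives
$\min_{k<t}G_k\geq2^{-\nu}t^{-\nu/2}$. The case $\nu=1$ shows that the order in
Theorem~\ref{theo:main} is attained. For $\nu<1$, we have
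$f\in\cc^1_{\abs}(\R)$, but neither the smallest nor the average gap is
$\cO(1/\sqrt t)$. Since $\omega(\delta)=\cO(\delta^\nu)$,
Corollary~\ref{cor:c1} gives the matching upper bound $\cO(t^{-\nu/2})$.
\end{example}

\section{Summary and outlook}
\label{sec:final}

The rate of the abs-smooth Frank-Wolfe algorithm follows from the identities
\eqref{e:id1} and \eqref{e:id2}. Apart from them, the proof uses only Taylor's
formula and the Lipschitz continuity, on compact sets, of compositions of
locally Lipschitz maps. The same argument handles merely continuous derivatives,
and it gives the exact worst-case order for each H\"older exponent.

Our proof obtains $\gamma$ by compactness. This suffices here, because the step
sizes do not involve $\gamma$. When a numerical value is needed, the recurrences
of \cite{GSLRH} remain the appropriate tool. We have also kept the requirement
that each subproblem be solved globally. The conjecture in \cite{KPWW} that
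local solutions suffice is not addressed by our argument.

\end{document}
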